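\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,paralist,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pnull}{\mathbb{P}_0}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\newcommand{\kld}[2]{\operatorname{d_{KL}}\left(#1,#2\right)}
\newcommand{\expert}{\mathcal{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\epsilon}
\newcommand{\Robl}{R^{\mathrm{obl}}}

\title{Every Contextual Bandit Algorithm Has \\ a Prior and a Learning-Rate Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior over experts lets a contextual bandit algorithm promise small regret when a favored expert is correct. We determine, up to lower-order terms, which promises can be kept for all experts and all horizons at once. With $K$ arms, exponentiated updates with a prior $\p$ and nonincreasing learning rates $\eta_t$ have regret at most $\frac{K-1}{8}\sum_{s\le t}\eta_s+\frac{1}{\eta_t}\ln\frac1{p_j}$ to expert $j$ at time $t$. We prove that, for large expert classes, there are no better guarantees. From an arbitrary algorithm we extract one prior and one schedule whose bound is at most the algorithm's own worst-case regret, with the exact leading constant, for every expert and at every time when all average regrets are small. It follows that the anytime minimax regret is $(1+o(1))\sqrt{(K-1)t\ln N}$ for $N$ experts, a factor $\sqrt2$ above what a known horizon allows. With a nonuniform prior, not knowing the horizon can cost a factor of order $\ln T$. Finally, the $K^{1/3}T^{2/3}\sqrt{\ln(1/p_j)}$ bound of Generalized Thompson Sampling is the best of its form for any algorithm.
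\end{abstract}

\section{Introduction}

Thompson Sampling~\cite{Thompson} takes a prior as input, and one hopes that a good prior speeds up learning. Li~\cite{Li} made this quantitative for contextual bandits with $K$ arms, adversarial contexts, and $N$ experts of which one is correct. He viewed Bayes' rule as an exponentiated update and introduced Generalized Thompson Sampling. If the correct expert has prior mass $p_j\le1/2$, its regret after $T$ steps is $O(K^{1/3}T^{2/3}\sqrt{\ln(1/p_j)})$, without knowledge of $p_j$. Li asked whether $T^{2/3}$ can be reduced to $\sqrt T$, and what happens when no expert is correct.

Later work showed that Thompson Sampling itself can pay polynomially in $1/p_j$~\cite{LiuLi,Zhang}. Other ways of using exponential weights do better. EXP4~\cite{Auer}, SquareCB~\cite{FR} and Feel-Good Thompson Sampling~\cite{Zhang} all have bounds of order $\eta KT+\eta^{-1}\ln(1/p_j)$. Such a bound becomes $\sqrt{KT\ln(1/p_j)}$ only for the values of $p_j$ and $T$ to which the learning rate $\eta$ was tuned.

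Some loss from tuning is known to be unavoidable. Lattimore~\cite{Lattimore} found the trade-off between regrets to different arms in non-contextual bandits, up to constants. Marinov and Zimmert~\cite{MZ} found the trade-off between nested policy classes up to logarithmic factors, answering a question of~\cite{FKL}. For a single class, Chase, Ito and Mehalel~\cite{CIM} proved that $\sqrt{KT\ln(N/K)}$ is the minimax order against adaptive adversaries.

Each of these lower bounds concerns a single horizon. An algorithm, however, has a regret $R_j(t)$ for every expert $j$ and every time $t$, and a full account of what a prior can buy must say which arrays $(R_j(t))$ are possible. Results for single horizons cannot settle this, however sharp they are: we will see guarantees that can be met at each horizon separately but not together, even after multiplication by any constant. To the best of our knowledge, exact anytime constants were previously known only with full feedback, for instance for two experts~\cite{HLPR}.

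This paper identifies the possible arrays. For a prior $\p$ and a schedule $\eta_1\ge\eta_2\ge\cdots>0$, let
\begin{equation}\label{eq:U}
U_j(t)=\frac{K-1}{8}\sum_{s=1}^t\eta_s+\frac{1}{\eta_t}\ln\frac1{p_j}.
\end{equation}
Known techniques attain this bound, even when no expert is correct (Theorem~\ref{thm:upper}). Our main result is the converse (Theorem~\ref{thm:main}). There is a class of experts on which \emph{every} algorithm admits a single pair $(\p,\eta)$ with
\[
U_j(t)\le(1+\eps)R_j(t)+O_\eps\big(\sqrt{Kt\ln T}\big)
\]
for all $j$ and all $t\le T$ at which average regret is small. The additive term does not depend on $N$. For large classes, therefore, choosing a prior and a schedule exhausts the designer's freedom as far as worst-case regret is concerned. Adaptive learning rates, restarts and combinations of algorithms add nothing, and neither does realizability.

The proof reads the schedule off the algorithm: $\eta_t$ is essentially the lowest rate at which it has explored so far, in an environment where exploration is useless. The correct expert imitates this environment, wakes up at a random time, and goes back to sleep just before it could be detected. Random wake-up times alone would lose a factor of two against an algorithm that explores in bursts. Randomizing the expert's intensity as well makes a positive definite kernel appear, and this gives the exact constant against every pattern of exploration.

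\section{Preliminaries}

We use the model of~\cite{Li}. There are $K\ge2$ arms, labeled $0,1,\ldots,k$ with $k=K-1$. At step $t=1,2,\ldots$:
\begin{compactitem}
\item An adversary, who may randomize and use the past, presents a context $x_t$.
\item The learner picks an arm $a_t$ and receives a reward $r_t\in\{0,1\}$ with conditional mean $\mu(x_t,a_t)$.
\end{compactitem}
The learner knows a class of $N$ experts. Expert $j$ predicts $f_j(x,a)\in[0,1]$ and recommends an arm $\expert_j(x)\in\arg\max_a f_j(x,a)$. An \emph{algorithm} is any rule giving the distribution of $a_t$ as a function of $x_t$ and the observed past. It need not follow any expert.

The \emph{regret profile} of an algorithm is the array
\[
R_j(t)=\sup_{\text{adversaries}}\ \E\left[\sum_{s=1}^t\Big(\max_a f_j(x_s,a)-f_j(x_s,a_s)\Big)\right],\qquad\text{where }\mu=f_j .
\]
Each summand is nonnegative, so $R_j(t)$ is nondecreasing in $t$. We write $\Robl_j(t)\le R_j(t)$ for the supremum over \emph{oblivious} adversaries, who draw all contexts before play begins.

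In the \emph{agnostic} game, the adversary also chooses a reward vector $y_t\in\{0,1\}^K$ before $a_t$ is drawn, and $r_t=y_t(a_t)$. The regret to expert $j$ is then $\E\sum_{s\le t}\big(y_s(\expert_j(x_s))-r_s\big)$.

A \emph{prior} is a probability vector $\p$ on the experts with positive entries. A \emph{schedule} is a positive nonincreasing sequence $(\eta_t)$.

\section{Exponentiated Updates with a Prior and a Schedule}

Algorithm~\ref{alg:igw} maintains the same weights as Thompson Sampling. It selects arms by inverse-gap weighting~\cite{AbeLong,FR}, in the log-barrier form of~\cite{FGMZ}. The ideas in this section are not new. We give proofs because we need exact constants and time-varying rates.

\begin{algorithm}
\caption{Bayes weights with inverse-gap exploration}\label{alg:igw}
\begin{algorithmic}
\STATE \textbf{Input:} prior $\p$, schedule $(\eta_t)$. Set $w_{j,1}=p_j$.
\FOR{$t=1,2,\ldots$}
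\STATE Observe $x_t$ and compute $\hat f_t(a)=\sum_j w_{j,t}f_j(x_t,a)$.
\STATE Draw $a_t$ from $P_t(a)=\dfrac{\eta_t/8}{\lambda_t-\hat f_t(a)}$, where $\lambda_t>\max_a\hat f_t(a)$ makes $P_t$ sum to one.
\STATE Observe $r_t$ and set $w_{j,t+1}\propto w_{j,t}\,f_j(x_t,a_t)^{r_t}(1-f_j(x_t,a_t))^{1-r_t}$, normalized to sum to one.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every class, prior and schedule, Algorithm~\ref{alg:igw} satisfies $R_j(t)\le U_j(t)$ for all $j$ and $t$. Another algorithm has regret at most $U_j(t)$ to every expert $j$ at every time $t$ in the agnostic game.
\end{theorem}

\begin{proof}
Let $\mu=f_j$ and fix a step $s$. Put $g=\eta_s/8$, $b=\expert_j(x_s)$ and $d(a)=f_j(x_s,a)-\hat f_s(a)$. Since $\hat f_s(a)=\lambda_s-g/P_s(a)$,
\[
\hat f_s(b)-\sum_aP_s(a)\hat f_s(a)=gK-\frac{g}{P_s(b)} .
\]
The AM--GM inequality, applied to each term, gives
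\[
\sum_a\big(\ind{a=b}-P_s(a)\big)d(a)\le g\Big(\frac1{P_s(b)}-1\Big)+\frac1{4g}\sum_aP_s(a)d(a)^2 .
\]
Add the two displays and use Pinsker's inequality. The expected regret at step $s$ is at most $k\eta_s/8+I_s/\eta_s$, where
\[
I_s=\E\,\kld{f_j(x_s,a_s)}{\hat f_s(a_s)}=\E\ln\frac{w_{j,s+1}}{w_{j,s}} .
\]
The $I_s$ are nonnegative and sum to at most $\ln(1/p_j)$. As $\eta_s\ge\eta_t$ for $s\le t$, the first claim follows. The second is proved in Appendix~\ref{app:agnostic}.
\end{proof}

\section{Analysis}\label{sec:analysis}

Fix $\eps\in(0,1/100]$ and $T\ge2$, and set
\[
\mu_0=\tfrac12-\eps,\qquad D=8\eps^2(1+7\eps),\qquad \beta=\frac{1-11\eps}{8}\ge\frac1{16},\qquad C_1=\frac2{\eps^3},\qquad \delta=\frac{\eps^6}{512}.
\]
All our lower bounds use the following objects.
\begin{compactitem}
\item \emph{The class.} A context is a list $x=(\xi_j,\phi_j)_{j\le N}$ with $\xi_j\in\{0,\ldots,k\}$ and $\phi_j\in[0,\eps/k]$. The predictions are
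\begin{equation}\label{eq:class}
f_j(x,0)=\tfrac12,\qquad f_j(x,a)=\mu_0+2\eps\big(\ind{\xi_j=a}-\phi_j\big)\quad\text{for }a\ne0 .
\end{equation}
\item \emph{Explorations.} A step with $a_t\neq0$ is an exploration, and $n_t$ counts the explorations in steps $1,\ldots,t$.
\item \emph{Roles.} A role is a triple $\rho=(s,m,c)\in\{1,\ldots,T\}^3$ whose intensity $\phi(\rho)=c/(Dm)$ is at most $\eps/k$. Its window is
\[
W_\rho=\{t: s\le t\le T,\ n_{t-1}-n_{s-1}<m\}.
\]
The window contains at most $m$ explorations, and whether $t\in W_\rho$ is known before step $t$.
\item \emph{The adversary.} Before play, each expert independently receives at most one role, each role having probability $T^{-4}$. An expert with role $\rho$ is \emph{awake} at the steps in $W_\rho$. It then has $\phi_j=\phi(\rho)$, and $\xi_j$ is drawn afresh, independently of everything else, taking each nonzero value with probability $\phi(\rho)$. An expert that is not awake has $\xi_j=\phi_j=0$.
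\item \emph{The oblivious variant.} Here an expert with role $(s,m,c)$ is awake at all steps $t\ge s$. The contexts can then be drawn in advance.
\item \emph{The null environment.} Given an algorithm and either adversary, $\Pnull$ is the joint law of roles, contexts, arms and rewards when arm $0$ has mean $1/2$ and all other arms have mean $\mu_0$. The algorithm's \emph{exploration cost} is $X(t)=\eps\,\E_0[n_t]$.
\end{compactitem}

Expert $j$ has a role with probability at most $1/T$. Conditioned on having none, it is correct in the null environment, and the regret is $\eps n_t$. Hence
\begin{equation}\label{eq:null}
R_j(t)\ge X(t)-1\qquad\text{for all }j\text{ and }t\le T .
\end{equation}
In the oblivious variant the same holds for $\Robl_j(t)$.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Take any $K$, $N$, $T$ and $\eps$ as above, and any algorithm for the class~\eqref{eq:class}. Let
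\[
\mathcal T=\big\{t\le T:\ K+\max_jR_j(t)\le\delta t\big\}.
\]
Then there are a prior $\p$ and a schedule $(\eta_t)$ such that, for all experts $j$ and all $t\in\mathcal T$,
\[
\frac{K-1}{8}\sum_{s=1}^t\eta_s+\frac1{\eta_t}\ln\frac1{p_j}\ \le\ (1+20\eps)\,R_j(t)+\frac C\eps\sqrt{Kt\ln T}.
\]
\end{theorem}

By Theorem~\ref{thm:upper}, the left side is a regret bound that can be attained on every class of $N$ experts, with or without realizability.

The proof needs three lemmas. The first says that a role $(s,m,c)$ can be hidden among slightly more than $e^c$ experts. Let $\Q_{j,\rho}$ be the law obtained from $\Pnull$ by two changes: expert $j$ is given role $\rho$, and at steps in $W_\rho$ the reward has mean $f_j(x_t,a_t)$. With the first adversary, this is an environment in which expert $j$ is correct throughout. In the oblivious variant, it agrees with such an environment until the window closes.

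\begin{lemma}\label{lem:hide}
Let $\rho=(s,m,c)$ be a role and let $S$ be a fixed set of experts with $\ln|S|\ge c+\frac2\eps\ln T$. For either adversary and any algorithm, the total variation distance between $\Pnull$ and $\frac1{|S|}\sum_{j\in S}\Q_{j,\rho}$ is at most $3/T$.
\end{lemma}

The proof is in Appendix~\ref{app:hide}. The second lemma will show that no way of spacing the explorations makes windows short on average.

\begin{lemma}\label{lem:kernel}
Let $I=\{u+1,\ldots,v\}$ be nonempty and let $M\ge1$ be an integer. On every sample path,
\[
\sum_{s,t\in I:\ s\le t}\big(M-(n_{t-1}-n_{s-1})\big)_+\ \ge\ \frac{M^2|I|^2}{2(n_v-n_u+M)} .
\]
\end{lemma}

\begin{proof}
For an integer $z$, let $h(z)$ count the $t\in I$ with $z-M<n_{t-1}\le z$. Then $\sum_zh(z)=M|I|$, and $h$ is nonzero at no more than $n_v-n_u+M$ points. Moreover
\[
\sum_zh(z)^2=\sum_{s,t\in I}\big(M-|n_{t-1}-n_{s-1}|\big)_+ ,
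\]
which is at most twice the left side of the claim. Apply the Cauchy--Schwarz inequality to $h$.
\end{proof}

The third lemma is the key step. An algorithm pays for all of its exploration, and it pays in addition for any interval in which it explores slowly.

\begin{lemma}\label{lem:key}
Let $c\ge1$ be an integer, let $S$ be a set of experts with $\ln|S|\ge c+\frac2\eps\ln T$, and let $0\le u<v\le t\le T$ be integers. Then
\begin{equation}\label{eq:key}
\max_{j\in S}R_j(t)\ \ge\ X(t)+\frac{\beta kc\,(v-u)}{X(v)-X(u)+C_1kc}-C_1kc .
\end{equation}
With $X$ defined by the oblivious variant,
\begin{equation}\label{eq:keyobl}
\max_{j\in S}\Robl_j(v)\ \ge\ X(u)+\frac{\beta kc\,(v-u)}{X(v)-X(u)+C_1kc}-C_1kc .
\end{equation}
\end{lemma}

\begin{proof}
Let $I=\{u+1,\ldots,v\}$, $m_0=\lceil kc/(\eps D)\rceil$ and $M=\lceil m_0/\eps\rceil$. Then $1/\eps\le M\le kc/(2\eps^4)$, so $4\eps M\le C_1kc$. If $M>T$, both right sides are at most $\eps T+\beta T/C_1-4\eps M<0$. So assume $M\le T$. Then $\rho=(s,m,c)$ is a role for every $s\in I$ and $m_0\le m\le M$.

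\emph{Regret for one role.} Since $\phi_j\le\eps$, the definition~\eqref{eq:class} gives
\[
\max_{a'}f_j(x,a')-f_j(x,a)\ \ge\ \eps\,\ind{a\ne0}+\eps(1-2\eps)\,\ind{\xi_j\ne0}-2\eps\,\ind{a=\xi_j\neq0}.
\]
Sum this over the first $t$ steps under $\Q_{j,\rho}$. The last indicator equals one at most $m\le M$ times. Membership in the window is decided before $\xi_j$ is drawn, so
\[
R_j(t)\ \ge\ \eps\,\E_{\Q_{j,\rho}}\Big[n_t+(1-2\eps)\,k\phi(\rho)\,|W_\rho\cap I|\Big]-2\eps M .
\]
The bracket lies in $[0,2T]$ and does not involve $j$. Average over $j\in S$ and use Lemma~\ref{lem:hide} to pass to $\Pnull$, at a cost of at most $6\eps$. As $2\eps M+6\eps\le C_1kc$,
\begin{equation}\label{eq:onerole}
\max_{j\in S}R_j(t)\ \ge\ X(t)+\frac{\eps(1-2\eps)kc}{D}\cdot\frac{\E_0|W_\rho\cap I|}{m}-C_1kc .
\end{equation}

\emph{Choice of the role.} For an integer $d\ge0$, the number of $m\in\{m_0,\ldots,M\}$ exceeding $d$ is
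\[
\min\{M-m_0+1,\,(M-d)_+\}\ \ge\ (1-\eps)(M-d)_+ .
\]
Put $\bar n=\E_0[n_v-n_u]$. Lemma~\ref{lem:kernel} and Jensen's inequality give
\[
\sum_{s\in I}\sum_{m=m_0}^M\E_0|W_{(s,m,c)}\cap I|\ \ge\ (1-\eps)\frac{M^2|I|^2}{2(\bar n+M)} .
\]
Over the same pairs $(s,m)$, the sum of $m$ is at most $(1+\eps)|I|M^2/2$. Some role therefore satisfies
\[
\frac{\E_0|W_\rho\cap I|}{m}\ \ge\ \frac{(1-2\eps)|I|}{\bar n+M}=\frac{\eps(1-2\eps)(v-u)}{X(v)-X(u)+\eps M} .
\]
Substitute this in~\eqref{eq:onerole}. Since $\eps^2(1-2\eps)^2/D\ge\beta$ and $\eps M\le C_1kc$, we obtain~\eqref{eq:key}.

In the oblivious variant, sum the regret only up to the last step of $W_\rho\cap I$. Until then $\Q_{j,\rho}$ agrees with an environment in which $j$ is correct, and later regret is nonnegative. This replaces $n_t$ by a quantity that is at least $n_u$. The rest of the argument is unchanged and yields~\eqref{eq:keyobl}.
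\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\mathcal T$ is nonempty. Let $t_0=0$ and $t_1=\min\mathcal T$. For $i\geq1$, let $t_{i+1}$ be the least element of $\mathcal T$ that is at least $(1+\eps)t_i$, for as long as one exists. Call the last of these $t_L$. Note that $t_i-t_{i-1}\ge\eps t_i/2$.

\emph{The schedule.} Define
\[
d_i=X(t_i)-X(t_{i-1}),\qquad e_i=\min_{1\le h\le i}\frac{d_h}{t_h-t_{h-1}} .
\]
Let $e(\cdot)$ be the nonincreasing step function equal to $e_i$ on $\big((1+\eps)t_{i-1},(1+\eps)t_i\big]$, and to $e_L$ beyond the last such interval. Set
\[
\eta_t=\frac{8\,e(t)}{k}+\sqrt{\frac{\ln T}{kt}} .
\]

\emph{The prior.} Let $\pi_i(j)\in\{1,\ldots,N\}$ be the rank of $j$ when the experts are sorted by increasing $R_j(t_i)$, with ties broken arbitrarily. Set $p_j\propto\sum_{i=1}^L\pi_i(j)^{-1-\eps}$. The normalizing constant is at most $T(1+1/\eps)$.

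\emph{An upper bound on $U_j(t)$.} Fix $j$ and $t\in\mathcal T$. Let $i$ be the largest index with $t_i\le t$, so that $t<(1+\eps)t_i$. Let $S$ consist of the experts whose rank under $\pi_i$ is at most $\pi_i(j)$, and put
\[
R=R_j(t_i)=\max_{j'\in S}R_{j'}(t_i)\le R_j(t),\qquad c=\max\Big\{0,\Big\lfloor\ln|S|-\tfrac2\eps\ln T\Big\rfloor\Big\}.
\]
We have $\ln(1/p_j)\le(1+\eps)c+O(\eps^{-1}\ln T)$ and $e(t)\ge e_i$. Also
\[
\sum_{s\le t}e(s)\le\int_0^{(1+\eps)t_i}e(z)\,dz\le(1+\eps)X(t_i).
\]
Therefore
\begin{equation}\label{eq:Ubound}
U_j(t)\le(1+\eps)\Big(X(t_i)+\frac{kc}{8e_i}\Big)+O\big(\eps^{-1}\sqrt{kt\ln T}\big),
\end{equation}
where the fraction is omitted if $c=0$. In that case~\eqref{eq:null} finishes the proof. Assume now that $c\ge1$.

\emph{The terms $C_1kc$ in Lemma~\ref{lem:key} are negligible.} Let $1\le c'\le c$ and $\tau\le T$ be integers with $kc'\le2\delta\tau$. Apply~\eqref{eq:key} with $c'$ and $(u,v,t)=(0,\tau,\tau)$. The AM--GM inequality and the identity $2C_1\sqrt{2\delta}=1/4$ give
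\begin{equation}\label{eq:crude}
\max_{j'\in S}R_{j'}(\tau)\ \ge\ 2\sqrt{\beta kc'\tau}-2C_1kc'\ \ge\ \tfrac14\sqrt{kc'\tau}.
\end{equation}
We claim that $kc'\le16\delta^2t_1$ for $c'=0,1,\ldots,c$. Suppose this holds for $c'-1$. Since $k\le\delta t_1$, we have $kc'\le2\delta t_1$. Then~\eqref{eq:crude} at $\tau=t_1\in\mathcal T$ gives $\frac14\sqrt{kc't_1}\le\delta t_1$, which completes the induction. In particular $kc\le16\delta^2t_i$, and~\eqref{eq:crude} at $\tau=t_i$ gives $R\ge kc/(16\delta)$. Hence
\begin{equation}\label{eq:neg1}
C_1kc\le\eps R .
\end{equation}
Next, for $h\le i$, apply~\eqref{eq:key} with $(u,v,t)=(t_{h-1},t_h,t_h)$. Since $t_h\in\mathcal T$,
\[
\frac{kc\,\eps t_h/32}{d_h+C_1kc}\le\delta t_h+C_1kc\le2\delta t_h .
\]
So $d_h+C_1kc\ge\eps kc/(64\delta)=8kc/\eps^5$, which implies
\begin{equation}\label{eq:neg2}
C_1kc\le\eps d_h .
\end{equation}
In particular $e_i>0$.

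\emph{Conclusion.} Let $h$ attain the minimum defining $e_i$. Apply~\eqref{eq:key} with $(u,v,t)=(t_{h-1},t_h,t_i)$, and use~\eqref{eq:neg1} and~\eqref{eq:neg2}:
\[
(1+\eps)R\ \ge\ X(t_i)+\frac{1-11\eps}{1+\eps}\cdot\frac{kc}{8e_i} .
\]
Combine this with~\eqref{eq:Ubound} and the inequality $(1+\eps)^3/(1-11\eps)\le1+20\eps$.
\end{proof}

Li~\cite{Li} bounds the Bayes regret under an unknown true prior $\p^*$ in terms of $H(\p^*)+\kld{\p^*}{\p}$, where $H$ is the entropy. The same quantity appears in a lower bound for every algorithm, Bayesian or not.

\begin{corollary}\label{cor:bayes}
Let $\p$ be the prior given by Theorem~\ref{thm:main}. For every distribution $\p^*$ and every $t\in\mathcal T$,
\[
(1+20\eps)\sum_jp_j^*R_j(t)\ \ge\ \sqrt{\tfrac12(K-1)\,t\,\big(H(\p^*)+\kld{\p^*}{\p}\big)}-\frac C\eps\sqrt{Kt\ln T}.
\]
\end{corollary}

\begin{proof}
Average Theorem~\ref{thm:main} over $j\sim\p^*$, use $\sum_{s\le t}\eta_s\ge t\eta_t$, and apply the AM--GM inequality.
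\end{proof}

\subsection{Unknown Horizon}

For a known horizon $t$, the uniform prior and the best constant rate give $U_j(t)=\sqrt{kt\ln N/2}$. A rate decaying as $1/\sqrt t$ serves all horizons and loses a factor $\sqrt2$. No algorithm avoids this loss. Here and below we argue directly from~\eqref{eq:keyobl}, so that the lower bounds hold for oblivious adversaries.

\begin{corollary}\label{cor:anytime}
Let $\kappa(K,N)$ be the infimum of all $\kappa$ such that every class of $N$ experts has an algorithm with
\[
\max_jR_j(t)\le\kappa\sqrt{(K-1)\,t\ln N}\qquad\text{for all }t\ge1 .
\]
Then $\kappa(K,N)\le1$, and $\kappa(K,N)\to1$ as $N\to\infty$ with $\ln K=o(\ln N)$. The same holds for oblivious adversaries and for the agnostic game.
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} with the uniform prior and $\eta_t=2\sqrt{\ln N/(kt)}$.

For the lower bound it suffices to treat $\Robl$. Fix $\eps$, and consider an algorithm attaining some $\kappa\le1$ on the class~\eqref{eq:class}. Write $\Lambda=\ln N$. Let $T=\lceil k\Lambda^3\rceil$ and $c=\lfloor\Lambda-\frac2\eps\ln T\rfloor=(1-o(1))\Lambda$. Put $r=1/(1+\eps)$ and $t_i=\lceil r^{-2i}k\Lambda^2\rceil$ for $0\le i\le L$, where $L$ is the largest index with $t_L\le T$. Then $L\to\infty$.

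Let $\sigma_i=\sqrt{kt_i\Lambda}$ and $y_i=X(t_i)/\sigma_i$. Uniformly in $i$, we have $\sigma_{i-1}/\sigma_i\to r$ and $kc/\sigma_i\to0$. By~\eqref{eq:null}, every $y_i$ lies in $[0,2]$, so some $i\geq 1$ has $y_i\le y_{i-1}+2/L$. Write $y=y_{i-1}$. Apply~\eqref{eq:keyobl} to the set of all experts with $(u,v)=(t_{i-1},t_i)$, and divide by $\sigma_i$:
\[
\kappa\ \ge\ ry+\frac{\beta\,(1-r^2-o(1))}{(1-r)y+o(1)}-o(1)\ \ge\ 2\sqrt{\beta r(1+r)}-o(1).
\]
The last step is the AM--GM inequality. As $\eps\to0$, we have $\beta\to1/8$ and $r\to1$, so the bound tends to $1$.
\end{proof}

With a nonuniform prior, the price of an unknown horizon is unbounded. Suppose we want very small regret when a trusted expert is correct, and average regret at most $\alpha$ otherwise.

\begin{corollary}\label{cor:log}
There are universal constants $\alpha_0,C'>0$ such that the following holds whenever $0<\alpha\le\alpha_0$, $\ln N\ge C'\ln T$ and $T\geq T_0=\lceil k\alpha^{-2}\ln N\rceil\geq2$.
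\begin{compactenum}[(a)]
\item For every class and each single $t\in[T_0,T]$, some algorithm has $\max_jR_j(t)\le\alpha t$ and $R_1(t)\le k\alpha^{-1}\ln N$.
\item On some class, every algorithm with $\max_j\Robl_j(t)\le\alpha t$ for all $t\in[T_0,T]$ has
\[
\Robl_1(T)\ \ge\ \frac{k\ln N}{256\,\alpha}\Big\lfloor\log_2\frac T{T_0}\Big\rfloor-1 .
\]
\end{compactenum}
\end{corollary}

\begin{proof}
(a) Let $p_1=1-1/T$ and spread the remaining mass evenly, so that all $p_j\ge N^{-2}$. Use the constant rate $\eta=4\ln N/(\alpha t)$. The first term of~\eqref{eq:U} is $k\ln N/(2\alpha)\le\alpha t/2$. The second is at most $\alpha t/2$ for every $j$, and at most $1$ for $j=1$.

(b) Take $\eps=1/100$, $\alpha_0=1/(128C_1)$ and $c=\lfloor\ln N-200\ln T\rfloor$. For $C'$ large enough, $c\ge\frac12\ln N$. Let $v=2^iT_0\le T$ with $i\ge1$, and note that $kc\le\alpha^2v$. By~\eqref{eq:keyobl} with $u=v/2$,
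\[
\frac{kc\,v/32}{X(v)-X(v/2)+C_1kc}\le\alpha v+C_1\alpha^2v\le2\alpha v .
\]
Thus $X(v)-X(v/2)\ge kc/(128\alpha)$. Sum over $i$ and apply~\eqref{eq:null}.
\end{proof}

The order in (b) is attained for $T\ge2T_0$ by the prior in (a) and the schedule $\eta_t=4\ln N/(\alpha\max\{t,T_0\})$. The logarithm of the horizon resembles that of Lai and Robbins~\cite{LR}, but here it multiplies $\ln N$. In particular, no doubling trick turns fixed-horizon guarantees into anytime ones at a constant cost for every expert.

\subsection{Unknown Prior Mass}

We return to Li's bound. Its factor $K^{1/3}T^{2/3}$ cannot be reduced while keeping the dependence $\sqrt{\ln(1/p_j)}$ on the prior. For adaptive adversaries and up to logarithmic factors, this can also be deduced from~\cite{MZ}.

\begin{corollary}\label{cor:gts}
There are universal constants $c_0,C''>0$ such that, if $T\geq2$ and $T\ge C''K(\ln T)^{3/2}$, there are a class and a prior with $\max_jp_j\le1/2$ for which every algorithm has
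\[
\Robl_j(T)\ \ge\ c_0\,K^{1/3}T^{2/3}\sqrt{\ln(1/p_j)}\qquad\text{for some }j .
\]
\end{corollary}

\begin{proof}
Take $\eps=1/100$, $c=\lceil(T/k)^{2/3}\rceil$ and $N=\lceil e^{2c}\rceil$. For large $C''$, we have $c\ge200\ln T$, and $kc/T$ is as small as we wish. Let $p_1=1/2$ and spread the remaining mass evenly. Suppose $\Robl_j(T)\le A\sqrt{\ln(1/p_j)}$ for all $j$. By~\eqref{eq:null}, $X(T)\le A+1$. If $A+1\ge kc$, we are done. Otherwise~\eqref{eq:keyobl} with $(u,v)=(0,T)$ gives
\[
A\sqrt{3c}\ \ge\ A\sqrt{\ln(2N)}\ \ge\ \frac{T}{16(1+C_1)}-C_1kc=\Omega(T),
\]
and again $A=\Omega(k^{1/3}T^{2/3})$.
\end{proof}

\section{Discussions}

We have shown that the bounds~\eqref{eq:U} form a complete class of worst-case guarantees for contextual bandits with many experts. This supports the view in~\cite{Li} that exponentiated updates are the right way to bring a prior into the problem. It also answers the information-theoretic side of the agnostic question raised there, since Theorem~\ref{thm:main} assumes a correct expert and Theorem~\ref{thm:upper} does not need one.

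The result depends on bandit feedback. With full feedback, one can run exponential weights at $O(\eps^{-1}\ln T)$ geometrically spaced rates and aggregate the copies. The standard bounds~\cite{CBL} then give regret $(1+\eps)\sqrt{t\ln(1/p_j)/2}+O_\eps(\sqrt{t\ln T})$ for all $j$ and all $t\le T$. Each pair $(j,t)$ thus enjoys its own best rate. With bandit feedback the rate is also an amount of exploration, and its cost is charged to all experts and all later times.

Several ingredients of the lower bound have precedents. Marinov and Zimmert~\cite{MZ} use an uninformative safe arm, phases that end after a fixed number of explorations, and one biased expert hidden among many. Garivier and Moulines~\cite{GM} place a temporary change where an algorithm explores little. Lemma~\ref{lem:hide} is an interactive form of soft covering~\cite{HV}, and the proof of Lemma~\ref{lem:kernel} is the sliding-window count of Erd\H{o}s and Tur\'an~\cite{ET}. The new step is to combine them in one environment that yields the sharp inequality~\eqref{eq:key} for all intervals and all sets of experts, with the same function $X$. This is what allows a single schedule to be extracted.

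The theorem has limits that suggest further work. Its additive term makes it informative mainly when $\ln N\gg\ln T$, as for covers of high-dimensional classes, so sharp profiles for small classes remain open. It says nothing about times at which some regret exceeds $\delta t$. Finally, although Corollaries~\ref{cor:anytime}--\ref{cor:gts} hold for oblivious adversaries, the full theorem uses an adaptive one to put experts back to sleep. We do not know the exact set of anytime profiles for oblivious or i.i.d.\ contexts.

\appendix

\section{Proof of Lemma~\ref{lem:hide}: Hiding an Expert}\label{app:hide}

All expectations are under $\Pnull$, and the roles are regarded as revealed at time $0$. Write $\phi=\phi(\rho)$, so that $D\phi m=c$. Call $t$ a \emph{test step} if $t\in W_\rho$ and $a_t\ne0$. Let $m_t\le m$ count the test steps up to time $t$. Sums over $j$ run over the experts in $S$ that received role $\rho$.

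\emph{The likelihood ratio.} At a test step define
\[
\zeta_{j,t}=\ind{\xi_{j,t}=a_t}-\phi,\qquad Z_t=\frac{2\eps\,(r_t-\mu_0)}{\mu_0(1-\mu_0)} .
\]
Given the past, the context and the arm, $Z_t$ has mean zero and second moment $16\eps^2/(1-4\eps^2)$. Also $|Z_t|\le5\eps$. Let $w_{j,0}=T^4/|S|$. Let $w_{j,t}=w_{j,t-1}(1+\zeta_{j,t}Z_t)$ at test steps and $w_{j,t}=w_{j,t-1}$ at other steps. Given the roles and the past, contexts and arms have the same conditional laws under $\Pnull$ and every $\Q_{j,\rho}$. So the mixture has density $\sum_jw_{j,T}$ with respect to $\Pnull$, and the total variation distance equals
\[
\E\Big(1-\sum_jw_{j,T}\Big)_+ .
\]

\emph{Truncation.} Define
\[
v_{j,t}=\big(T^4\,w_{j,t}\,e^{D\phi(m-m_t)}\big)^{\eps}.
\]
The assumption on $|S|$ gives $v_{j,0}=(T^8e^c/|S|)^\eps\le1/T$. Freeze expert $j$ at the first time that $v_{j,t}\ge1$, and write $\tilde w_{j,t}$ and $\tilde v_{j,t}$ for the stopped processes. An unfrozen expert has $v_{j,t}<1$, and hence $w_{j,t}\le T^{-4}$. The sum $A_t=\sum_j\tilde w_{j,t}$ is a martingale with mean $1$.

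\emph{Choosing the arm after seeing the context gains little.} Let $y_j\in[0,w_{j,t-1}]$ be determined before step $t$, with $y_j=0$ for experts already frozen. If $t\in W_\rho$, the $\xi_{j,t}$ are conditionally independent and take each nonzero value with probability $\phi$. Bounding the term of the chosen arm by the sum over all arms gives
\begin{equation}\label{eq:disc}
\begin{aligned}
\E\Big[\ind{t\text{ is a test step}}\Big(\sum_jy_j\zeta_{j,t}\Big)^2\Big]
&\le\sum_{a=1}^k\E\Big[\ind{t\in W_\rho}\Big(\sum_jy_j\big(\ind{\xi_{j,t}=a}-\phi\big)\Big)^2\Big]\\
&\le k\phi\,\E\sum_jy_j^2\ \le\ T^{-4}\,\E A_{t-1}=T^{-4}.
\end{aligned}
\end{equation}

\emph{The stopped sum stays near $1$.} The variance of $A_0$ is at most $T^4/|S|\le T^{-4}$. Apply~\eqref{eq:disc} with $y_j=w_{j,t-1}$ for unfrozen $j$. Since $|Z_t|\le1$, each increment of $A_t$ has second moment at most $T^{-4}$. Hence
\begin{equation}\label{eq:AT}
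\E|A_T-1|\le\sqrt{(T+1)T^{-4}}\le1/T .
\end{equation}

\emph{Little weight is frozen.} For $|z|\le5\eps$, Taylor's theorem gives
\[
(1+z)^{1+\eps}\le1+(1+\eps)z+\frac{\eps(1+\eps)}{2(1-5\eps)}z^2 .
\]
Note that $1+\eps\le(1+7\eps)(1-5\eps)(1-4\eps^2)$, and that $\zeta_{j,t}^2=\phi(1-\phi)+(1-2\phi)\zeta_{j,t}$. Averaging over the reward at a test step therefore yields
\[
\E_{r_t}(1+\zeta_{j,t}Z_t)^{1+\eps}\le1+\eps D\zeta_{j,t}^2\le e^{\eps D\phi}+\eps D(1-2\phi)\zeta_{j,t}.
\]
At such a step, the product $w_jv_j$ is multiplied by $e^{-\eps D\phi}(1+\zeta_{j,t}Z_t)^{1+\eps}$. The average of this factor over the reward is at most $1+\theta\zeta_{j,t}$, where $\theta=e^{-\eps D\phi}\eps D(1-2\phi)\in[0,1]$. Apply~\eqref{eq:disc} with $y_j=w_{j,t-1}v_{j,t-1}$ for unfrozen $j$, followed by the Cauchy--Schwarz inequality. It shows that $\E\sum_j\tilde w_{j,t}\tilde v_{j,t}$ grows by at most $T^{-2}$ per step. This quantity starts at no more than $1/T$, so
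\begin{equation}\label{eq:frozen}
\E\sum_{j\text{ frozen by time }T}\tilde w_{j,T}\ \le\ \E\sum_j\tilde w_{j,T}\tilde v_{j,T}\ \le\ 2/T .
\end{equation}

Finally, $\sum_jw_{j,T}$ is at least $A_T$ minus the frozen weight. By~\eqref{eq:AT} and~\eqref{eq:frozen}, the total variation distance is at most $3/T$. \qed

\section{Proof of Theorem~\ref{thm:upper}: The Agnostic Case}\label{app:agnostic}

We combine the information-ratio bound of Russo and Van Roy~\cite{RVR} with a one-step minimax argument as in~\cite{LG,XZ}. Decreasing rates are handled by the stabilization idea of~\cite{Fang}.

\begin{lemma}\label{lem:onestep}
For every distribution $q$ on the arms and every $\eta>0$, there are a distribution $P$ on the arms and distributions $Q(\cdot\mid a,r)$ on the support of $q$ such that, for all $b$ in that support and all $y\in\{0,1\}^K$,
\[
y(b)-\sum_aP(a)y(a)-\frac1\eta\sum_aP(a)\ln\frac{Q(b\mid a,y(a))}{q(b)}\ \le\ \frac{k\eta}8 .
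\]
\end{lemma}

\begin{proof}
Call the left side $h_{b,y}$. Use the variables $P(a)$ and $P(a)Q(b\mid a,r)$, which range over a polytope. In these variables $h_{b,y}$ is convex, lower semicontinuous, and finite on the relative interior. By the minimax theorem for finitely many convex functions, it suffices to find, for each distribution $\nu$ of $(b,y)$, a point with $\E_\nu h_{b,y}\le k\eta/8$. (Apply the theorem on the relative interior. Convexity lets us approach boundary points, and lower semicontinuity gives attainment.)

Let $P$ be the law of $b$, and let $Q(\cdot\mid a,r)$ be its conditional law given $y(a)=r$. Let $J=\sum_aP(a)I(b;y(a))$, where $I$ is mutual information. Then
\[
\E_\nu h_{b,y}=\operatorname{tr}G-\frac{J+\kld{P}{q}}{\eta},\qquad G_{a,a'}=\sqrt{P(a)P(a')}\,\big(\E[y(a)\mid b=a']-\E\,y(a)\big).
\]
The vector $(\sqrt{P(a')})_{a'}$ lies in the kernel of $G$, so $G$ has rank at most $k$. Pinsker's inequality gives $\|G\|_F^2\le J/2$. Hence $\operatorname{tr}G\le\sqrt k\,\|G\|_F\le\sqrt{kJ/2}\le k\eta/8+J/\eta$.
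\end{proof}

The algorithm starts from $w_{j,1}=p_j$. At step $t$ it sets $b_j=\expert_j(x_t)$ and $q(b)=\sum_jw_{j,t}\ind{b_j=b}$. It takes $P$ and $Q$ from Lemma~\ref{lem:onestep} with $\eta=\eta_t$, draws $a_t\sim P$, and updates
\[
w'_{j,t}=w_{j,t}\,\frac{Q(b_j\mid a_t,r_t)}{q(b_j)},\qquad
w_{j,t+1}\propto p_j\big(w'_{j,t}/p_j\big)^{\eta_{t+1}/\eta_t}.
\]
The vector $w'_t$ is a distribution. Its entries are positive, because the lemma forces $Q(b\mid a,r)>0$ on the support of $q$ whenever $P(a)>0$. By H\"older's inequality, the normalizing constant in the second update is at most $1$.

Fix $j$, and let $\Phi_s=\eta_s^{-1}\ln(w_{j,s}/p_j)$ and $\Phi'_s=\eta_s^{-1}\ln(w'_{j,s}/p_j)$. Then $\Phi_1=0$ and $\Phi'_s\le\Phi_{s+1}$. By Lemma~\ref{lem:onestep}, the expected regret to $j$ at step $s$ is at most $k\eta_s/8+\E[\Phi'_s-\Phi_s]$. Since
\[
\sum_{s\le t}(\Phi'_s-\Phi_s)\le\Phi'_t\le\frac1{\eta_t}\ln\frac1{p_j},
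\]
the regret up to time $t$ is at most $U_j(t)$. \qed

\end{document}
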